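# Optimal convergence rates for density estimation from the moments of grouped data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Each of $n$ groups of $m$ i.i.d. variables reports only its first $k$ sample moments, where $2\le k<m$ are fixed. For densities on $[0,1]$ in a sufficiently large Sobolev ball of order $\beta>1/2$, the minimax rate of the mean integrated squared error is $n^{-2\beta/(2\beta+1+\gamma)}$. Here $\gamma=m-2$ for $k=2$, $\gamma=(m-2)/k$ for $3\le k\le m-2$, and $\gamma=2/3$ for $3\le k=m-1$. When $m=k+2\ge5$, the rate is determined only up to a logarithmic factor. Neither symmetry nor a condition on the zeros of the Fourier transform is needed.

*Key words:* aggregated data; minimax convergence rates; oscillatory integrals; power sums; summary statistics.

*MSC:* 62G07

## 1. Introduction

A density is hard to recover when observations are pooled in groups of size $m$ and only the totals are recorded. Linton & Whang (2002) proposed a nonparametric estimator. Meister (2007) showed that the optimal rate for the mean integrated squared error (MISE) is $n^{-2\beta/[m(2\beta+1)]}$ for symmetric densities of Sobolev smoothness $\beta>1/2$ whose Fourier transform has no zeros. This exponent stays below $1/m$ however smooth the density is. Meister also exhibited two densities whose totals have the same law. Tables of group means, however, often list standard deviations too, and sometimes skewness and kurtosis. We ask how much of the loss is repaired by each further moment.

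Let $X_{ij}$ be i.i.d. random variables with density $f$. We observe $Y_1,\dots,Y_n$, where

$$Y_i=p(X_{i1},\dots,X_{im}),\qquad p(x)=\Big(\sum_{j=1}^m x_j,\ \sum_{j=1}^m x_j^2,\ \dots,\ \sum_{j=1}^m x_j^k\Big).\tag{1}$$

The case $k=1$ is Meister's model. For $k\ge m$, Newton's identities return the individual values. We treat all cases in between, with $m$ and $k$ fixed and $f$ supported on $[0,1]$.

Section 2 gives the optimal rates. The variance already removes the barrier $1/m$. The third moment divides the remaining degree of ill-posedness by three. For $m\ge4$, withholding only the $m$th moment has a cost in the exponent which does not depend on $m$. Section 3 treats means and variances by a Fourier method. Section 4 treats higher moments, where the optimal rate comes from rare groups containing a tight cluster. Section 5 contains the proofs.

The closest later work is Duval & Kappus (2017). They obtain adaptive estimators from totals, optimal up to logarithms, under upper and lower bounds on the Fourier transform; their exponents also stay below $1/m$. Delaigle & Zhou (2015) consider aggregated covariates in group testing. Prokhorov & Ushakov (2002) study uniqueness and stability of the summand distribution, and Belomestny et al. (2024) consider random sums. Lambert (2021) fits densities to tabulated moments of order up to four, but those groups are class intervals rather than independent samples. The level sets of $p$ are the Vandermonde varieties studied by Arnold (1986). We know of no earlier minimax rates in model (1) for $1<k<m$.

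## 2. Minimax rates

Write $f^{ft}(t)=\int e^{itx}f(x)\,dx$, and let $\|\cdot\|$ be the $L_2(\mathbb R)$-norm. A generic group is $X=(X_1,\dots,X_m)$, and $Y=p(X)$. Positive constants, which may change from line to line, are denoted by const. For $\beta>1/2$, let $\mathcal F=\mathcal F_{\beta C}$ consist of all densities which vanish outside $[0,1]$ and satisfy

$$\int|f^{ft}(t)|^2(1+t^2)^\beta\,dt\le C .$$

By the Cauchy–Schwarz inequality, $\int_{|t|>B}|f^{ft}|\to0$ uniformly on $\mathcal F$ as $B\to\infty$. Hence $\mathcal F$ is uniformly bounded and equicontinuous. We fix the smooth density

$$f_0(x)=\text{const.}\,\exp\{-1/[x(1-x)]\},\qquad 0<x<1,$$

and put $C_0=\int|f_0^{ft}(t)|^2(1+t^2)^\beta dt$.

Bounded support does not by itself give an algebraic rate. To see this for $k=1$ and $C>C_0$, we adapt Meister's example. Take the two densities proportional to $f_0(x)\{1+\varepsilon\lambda^{-\beta}\cos(\lambda x+\phi)\}$ with $\phi\in\{0,2\pi/m\}$. For small $\varepsilon$ and large $\lambda$ they belong to $\mathcal F$, and their distance is of order $\lambda^{-\beta}$. Expand their $m$-fold convolutions in $f_0$ and $f_0e^{\pm i\lambda x}$. The unmixed terms are the same for both values of $\phi$. By partial integration, the mixed terms are $O(\lambda^{-N})$ for every $N$, and the normalising constants are $1+O(\lambda^{-N})$. So the two samples are asymptotically indistinguishable when $\lambda$ is any positive power of $n$.

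For $k\ge2$ the situation changes. Define

$$\gamma=\gamma(m,k)=\begin{cases}m-2,& k=2,\\ (m-2)/k,&3\le k\le m-2,\\ 2/3,&3\le k=m-1.\end{cases}\tag{2}$$

Let $S_\lambda=S_\lambda(Y)$, $\lambda\ge\lambda_0$, be bounded statistics with values in $L_2(\mathbb R)$. We call this family *stable* if there is a relatively compact set $\mathcal H\subset C[0,1]$ such that, for all $f,g\in\mathcal F$ and $\lambda\ge\lambda_0$,

$$E_f\|S_\lambda\|^2\le\text{const.}\,\lambda^{1+\gamma},\tag{3}$$

$$\|f-g\|\le\text{const.}\Big(\|E_fS_\lambda-E_gS_\lambda\|+\sup_{H\in\mathcal H}\Big|\int(f-g)H\Big|+\lambda^{-\beta}\Big).\tag{4}$$

Such families are constructed in Sections 3 and 4. Let $M_\nu(g)=E_g(X_1+\dots+X_m)^\nu$, and let $\hat M_\nu$ be its empirical version. We use the contrast

$$D(g)=\Big\|\frac1n\sum_{i=1}^nS_\lambda(Y_i)-E_gS_\lambda\Big\|+\sum_{\nu=1}^N|\hat M_\nu-M_\nu(g)| ,\tag{5}$$

which is $L_2$-continuous in $g$. The estimator $\hat f$ is the first member of a fixed dense sequence in $\mathcal F$ with $D(\hat f)\le\inf_{\mathcal F}D+1/n$.

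**Theorem 1** *Let $2\le k<m$ and $\beta>1/2$.*

*(a) Take $S_\lambda$ from Proposition 1 if $k=2$ and from Proposition 2 otherwise. Choose $\lambda=n^{1/(2\beta+1+\gamma)}$ and a sufficiently large fixed $N$ in (5). Then*

$$\sup_{f\in\mathcal F_{\beta C}}E\|\hat f-f\|^2=O\big(n^{-2\beta/(2\beta+1+\gamma)}\big).$$

*(b) Let $C>C_0$. Put $L_n=(\ln n)^{k-1}$ if $m=k+2\ge5$, and $L_n=1$ otherwise. For all large $n$, every estimator $\tilde f$ based on $Y_1,\dots,Y_n$ satisfies*

$$\sup_{f\in\mathcal F_{\beta C}}E\|\tilde f-f\|^2\ge\text{const.}\,(nL_n)^{-2\beta/(2\beta+1+\gamma)}.$$

For every $k\ge2$ the exponent tends to $1$ as $\beta\to\infty$. As an example, take $m=10$ and $\beta=2$. Totals give the exponent $0.08$ on Meister's class of symmetric densities on the line. On $\mathcal F$, two, three and four moments give about $0.31$, $0.52$ and $0.57$, and direct data give $0.8$. The estimator uses $\beta$ and $C$, and we make no claim about its computational cost. We have not closed the logarithmic gap at $m=k+2\ge5$.

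The lower bound rests on the quantity

$$\Lambda_m(t)=E_0\big|E_0[e^{itX_1}\mid Y]\big|^2 ,\tag{6}$$

where $E_0$ refers to $f_0$. It measures how much of an oscillation of frequency $t$ survives the grouping.

## 3. Means and variances

For $k=2$ we observe the group mean $\bar X$ and $R=\{\sum_j(X_j-\bar X)^2\}^{1/2}$. For $t>0$, the set

$$\Gamma_t=\Big\{\xi\in\mathbb R^m:\ \sum_j\xi_j=t,\ \sum_j\xi_j^2=t^2\Big\}$$

is a sphere of dimension $m-2$, with centre $(t/m,\dots,t/m)$ and radius $t'=t\sqrt{1-1/m}$. Let $\sigma$ be its surface measure. Let $\Omega$ be the unit sphere in the hyperplane $\sum_j\omega_j=0$, and fix any $\omega_0\in\Omega$. By rotation invariance,

$$T(t)=\int_{\Gamma_t}e^{i\xi\cdot X}d\sigma(\xi)=(t')^{m-2}e^{it\bar X}\int_\Omega e^{it'R\,\omega\cdot\omega_0}d\omega\tag{7}$$

is observable. Its expectation is

$$E_fT(t)=\int_{\Gamma_t}f^{ft}(\xi_1)\cdots f^{ft}(\xi_m)\,d\sigma(\xi).\tag{8}$$

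The sphere $\Gamma_t$ passes through $(t,0,\dots,0)$ and its permutations. Near these points, only one factor in (8) is evaluated at a high frequency. Thus $f^{ft}(t)$ enters linearly and no root has to be taken. We define $S_\lambda(t)=T(t)\,1\{1\le t\le\lambda\}$.

**Proposition 1** *Let $k=2$, $m\ge3$ and $\beta>1/2$.*

*(a) The family $S_\lambda$ is stable.*

*(b) We have $\Lambda_m(t)=O(t^{-(m-2)})$ as $t\to\infty$.*

## 4. Higher moments

The sample skewness is extremal when all observations but one coincide (Wilkins (1944)). So a group consisting of a tight cluster and one outlier can be recognised from three moments. If the cluster has width $\delta$, then $k$ moments locate the outlier up to $O(\delta^k)$. When $k=m-1$, a cluster of three suffices for the precision $O(\delta^3)$. To treat both cases together, put

$$(s,l,r)=(1,\,m-1,\,k)\ \text{ if }k\le m-2,\qquad (s,l,r)=(m-3,\,3,\,3)\ \text{ if }k=m-1 .$$

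Then $s+l=m$, $s+r-1=k$ and $\gamma=(l-1)/r$. We write points of $\mathbb R^m$ as

$$x(a,e)=(x_1,\dots,x_s,\,c+e_1,\dots,c+e_l),\qquad a=(x_1,\dots,x_s,c),\quad \sum_je_j=0 .$$

**Lemma 1** *Let $3\le k<m$, and let $a^0$ have distinct coordinates. There are a bounded open neighbourhood $U$ of $(a^0,0)$ and continuous functions $Z$, $V$ and $w\ge0$ on $\mathbb R^k$ with the following properties.*

*(i) For $(a,e)\in U$ and $y=p(x(a,e))$, we have $Z(y)=x_1+O(|e|^r)$, $V(y)=|e|^2+O(|e|^r)$ and $V(y)\ge|e|^2/2$.*

*(ii) The set $x(U)$ has $m!/l!$ images under permutations of the coordinates. They are disjoint, and $w\circ p$ has compact support in their union.*

*(iii) $w=1$ near $p(x(a^0,0))$.*

Put $\tilde w(a,e)=w(p(x(a,e)))$ on $U$ and $\tilde w=0$ elsewhere. This function is continuous by (ii).

Let $\mathcal K$ be the set of $a\in[0,1]^{s+1}$ whose coordinates are at least $\eta$ apart. Since $\int f^l\ge1$ and $\mathcal F$ is uniformly bounded, we can fix $\eta>0$ so that

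$$\int 1_{\mathcal K}(a)\,f(x_2)\cdots f(x_s)f(c)^l\,dx_2\cdots dx_s\,dc\ge\frac12\qquad\text{for all }x_1\in[0,1],\ f\in\mathcal F.\tag{9}$$

By compactness, Lemma 1 provides finitely many triples $(Z_\nu,V_\nu,w_\nu)$ with $\sum_\nu\tilde w_\nu(a,0)\ge1$ on $\mathcal K$. Using the sinc kernel $K_\lambda(z)=\sin(\lambda z)/(\pi z)$, we define

$$S_\lambda(z)=\delta^{1-l}\sum_\nu w_\nu(Y)\,1\{V_\nu(Y)\le\delta^2\}\,K_\lambda\big(z-Z_\nu(Y)\big),\qquad\delta=(\varepsilon_0/\lambda)^{1/r}.\tag{10}$$

Its sample average is a kernel estimator built from the reconstructed outliers of the clustered groups.

**Proposition 2** *Let $3\le k<m$ and $\beta>1/2$.*

*(a) For a sufficiently small constant $\varepsilon_0>0$, the family (10) is stable.*

*(b) As $t\to\infty$, we have $\Lambda_m(t)=O(t^{-\gamma})$ if $m\ne k+2$, and $\Lambda_m(t)=O\big(t^{-1}(\ln t)^{k-1}\big)$ if $m=k+2$.*

## 5. Proofs

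Throughout, $F(x)=f_0(x_1)\cdots f_0(x_m)$. For every $\kappa\in(0,1)$, each partial derivative $\tilde F$ of $F$, of any order, satisfies

$$|\tilde F|\le\text{const.}\,F^{1-\kappa}.\tag{11}$$

We also fix a smooth function $\chi:\mathbb R\to[0,1]$ with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$.

**Proof of Theorem 1:** (a) For each $\varepsilon>0$, the set $\mathcal H$ has a finite $\varepsilon$-net consisting of polynomials. Let $N$ be their largest degree. The cumulants of $X_1+\dots+X_m$ are $m$ times those of $X_1$. So the first $N$ moments of $X_1$ are polynomials in $M_1,\dots,M_N$, and

$$\sup_{H\in\mathcal H}\Big|\int(f-g)H\Big|\le\varepsilon\|f-g\|+\text{const.}\sum_{\nu=1}^N|M_\nu(f)-M_\nu(g)| .$$

For small $\varepsilon$ the first term is absorbed into the left side of (4). This gives $\|f-g\|\le\text{const.}\,(D(f)+D(g)+\lambda^{-\beta})$. Now take $g=\hat f$ and use $D(\hat f)\le D(f)+1/n$. By (3), $E_fD(f)^2=O(\lambda^{1+\gamma}/n)$. Hence the MISE is $O(\lambda^{1+\gamma}/n+\lambda^{-2\beta})$, uniformly on $\mathcal F$.

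(b) We use a hypercube argument of Assouad's type, see Tsybakov (2009). Let $\lambda=\lceil(nL_n)^{1/(2\beta+1+\gamma)}\rceil$. With independent uniform signs $\theta_\nu$ and $\varepsilon\in(0,1)$, define

$$f_\theta=f_0\,(1+h_\theta),\qquad h_\theta(x)=\varepsilon\lambda^{-\beta-1/2}\sum_{\lambda<\nu\le2\lambda}\theta_\nu\sin(4\pi\nu x).$$

Then $|h_\theta|\le\varepsilon$, and $\int f_0h_\theta=0$ by symmetry about $1/2$. For each integer $j\ge0$ we have $\|(f_0h_\theta)^{(j)}\|\le\text{const.}\,\varepsilon\lambda^{j-\beta}$. By interpolation, the Sobolev norm of order $\beta$ of $f_0h_\theta$ is $O(\varepsilon)$. So $f_\theta\in\mathcal F$ for small $\varepsilon$.

Let $P_\theta$ and $P_0$ be the laws of $Y$ under $f_\theta$ and $f_0$. Their likelihood ratio is $E_0[\prod_j(1+h_\theta(X_j))\mid Y]$. Bounding the Kullback–Leibler divergence by the chi-square divergence, we obtain

$$KL(P_\theta,P_0)\le\text{const.}\sum_{j=1}^mE_0\big|E_0[h_\theta(X_1)\cdots h_\theta(X_j)\mid Y]\big|^2 .$$

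The $j$th term can only increase if we also condition on $X_2,\dots,X_j$. It is therefore at most

$$\big(E_0h_\theta(X_1)^2\big)^{j-1}\,E_0\big|E_0[h_\theta(X_1)\mid Y']\big|^2,$$

where $Y'$ consists of the $k$ power sums of $X_1,X_{j+1},\dots,X_m$. Here $E_0h_\theta(X_1)^2\le\text{const.}\,\lambda^{-2\beta}$ for every $\theta$. In the last factor, the cross terms vanish on averaging over $\theta$. Hence

$$E\,KL(P_\theta,P_0)\le\text{const.}\,\varepsilon^2\sum_{j=1}^m\lambda^{-2\beta j}\max_{\lambda<\nu\le2\lambda}\Lambda_{m-j+1}(4\pi\nu).$$

For group sizes $m'\le k$, put $\gamma(m',k)=0$ and use $\Lambda_{m'}\le1$. By (2), $\gamma(m',k)$ grows by at most $1$ when $m'$ grows by $1$. So Propositions 1(b) and 2(b) bound each summand with $j\ge2$ by

$$\text{const.}\,\lambda^{-2\beta-\gamma}\,\lambda^{-(2\beta-1)(j-1)}(\ln\lambda)^{k-1}=O(\lambda^{-2\beta-\gamma}).$$

The summand with $j=1$ is $O(L_n\lambda^{-2\beta-\gamma})$. The mutual information $I$ between $\theta$ and the sample therefore satisfies

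$$I\le n\,E\,KL(P_\theta,P_0)\le\text{const.}\,\varepsilon^2\lambda ,$$

with a constant that does not depend on $\varepsilon$.

Let $\tilde\theta_\nu\in\{\pm1\}$ be the sign of $\int_{1/4}^{3/4}(\tilde f/f_0-1)\sin(4\pi\nu x)\,dx$. Bessel's inequality on $[1/4,3/4]$ gives

$$\|\tilde f-f_\theta\|^2\ge\text{const.}\,\varepsilon^2\lambda^{-2\beta-1}\,\#\{\nu:\tilde\theta_\nu\ne\theta_\nu\}.$$

Let $I_\nu$ be the mutual information between $\theta_\nu$ and the sample. Independence of the signs gives $\sum_\nu I_\nu\le I$, and Pinsker's inequality gives $P(\tilde\theta_\nu\ne\theta_\nu)\ge1/2-(I_\nu/2)^{1/2}$. So the expected number of wrong signs is at least $\lambda/2-(\lambda I/2)^{1/2}$. This exceeds $\lambda/4$ for small $\varepsilon$, and the maximal risk is at least $\text{const.}\,\lambda^{-2\beta}$. ■

**Proof of Proposition 1:** We use the stationary phase estimate (Hörmander (1983), Theorems 7.7.1 and 7.7.5) in the following form. There is an integer $N$ such that, for all smooth $G$ on $\Omega$, all $\omega_0\in\Omega$ and all $u>0$,

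$$\Big|\int_\Omega e^{iu\,\omega\cdot\omega_0}G(\omega)\,d\omega\Big|^2\le\text{const.}\,u^{-(m-2)}\|G\|_{C^N}^2 .\tag{12}$$

In the coordinates $x_j=\bar x+R\omega_j$, Lebesgue measure is $\sqrt m\,R^{m-2}\,d\bar x\,dR\,d\omega$.

(a) By (7) and (12), $|T(t)|^2\le\text{const.}\,(t/R)^{m-2}$. Since $E_fR^{2-m}$ is bounded on $\mathcal F$, condition (3) follows.

For (4), put $|\varphi|_*=\int|\varphi|+\sup|\varphi|$ and consider the operator

$$Au(t)=\int_{\Gamma_t}u(\xi_1)\,\varphi_2(\xi_2)\cdots\varphi_m(\xi_m)\,d\sigma(\xi).$$

We first show, by Schur's test, that

$$\|Au\|_{L_2(0,\infty)}\le\text{const.}\,\|u\|\prod_{j\ge2}|\varphi_j|_* .\tag{13}$$

Write $\Phi(\xi)=\prod_{j\ge2}|\varphi_j(\xi_j)|$. The map $\xi\mapsto(\xi_2,\dots,\xi_m)$ is an immersion of $\Gamma_1$. So $\Gamma_1$ is covered by finitely many patches on which $m-2$ of these variables are coordinates with bounded Jacobian. By dilation, the same bounds hold for $\Gamma_t$. Thus

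$$\sup_{t>0}\int_{\Gamma_t}\Phi\,d\sigma\le\text{const.}\prod_{j\ge2}|\varphi_j|_* .$$

Next, $d\sigma\,dt$ is the surface measure of the cone $\bigcup_{t>0}\Gamma_t$. This cone has the equation $\sum_{i<j}\xi_i\xi_j=0$, which is linear in each variable. Its normal vector $(t-\xi_j)_j$ has length $t\sqrt{m-1}$. Since $\xi_2^2+\xi_3^2\le t^2$, we have $t-\xi_j\ge t/4$ for $j=2$ or $j=3$. The corresponding part of the cone is a graph with bounded slope over the variables other than $\xi_j$. Hence

$$\int_0^\infty\!\!\int_{\Gamma_t}|u(\xi_1)|^2\,\Phi\,d\sigma\,dt\le\text{const.}\,\|u\|^2\prod_{j\ge2}|\varphi_j|_* .$$

The last two displays and the Cauchy–Schwarz inequality give (13).

Let $d=f-g$. By (8), telescoping and symmetry, $E_fT-E_gT=\sum_{i=0}^{m-1}A_id^{ft}$. In the operator $A_i$, exactly $i$ of the functions $\varphi_j$ equal $f^{ft}$, and the others equal $g^{ft}$.

Put $\varphi_j^B(\xi)=\varphi_j(\xi)\{1-\chi(|\xi|/B)\}$. The $\varphi_j$ have Lipschitz constant $1$ and uniformly small $L_1$-tails. So $|\varphi_j-\varphi^B_j|_*\to0$ uniformly on $\mathcal F$ as $B\to\infty$. By (13), for large $B$, replacing all $\varphi_j$ by $\varphi_j^B$ changes $\sum_iA_id^{ft}$ by at most $\|d\|/2$ in $L_2(0,\infty)$.

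In the truncated integrals, $\xi_2,\dots,\xi_m$ are bounded. The quantity $v=t-\xi_1=\xi_2+\dots+\xi_m$ solves $2tv=v^2+\sum_{j\ge2}\xi_j^2$. For large $t$, this part of $\Gamma_t$ is therefore a graph over $(\xi_3,\dots,\xi_m)$, on which $v$ and its gradient are $O(1/t)$. Its surface element is $(\sqrt{m-1}+O(1/t))\,d\xi_3\cdots d\xi_m$. Both $d^{ft}$ and its derivative are bounded by $\|d\|$. So each truncated integral equals

$$\sqrt{m-1}\;(\varphi_2^B*\dots*\varphi_m^B)(0)\;d^{ft}(t)+O(\|d\|/t),$$

where the $O$-constant depends on $B$ but not on $f$ and $g$. Let $b$ be the sum over $i$ of the coefficients of $d^{ft}(t)$. As $B\to\infty$, uniformly on $\mathcal F$,

$$b\ \to\ \sqrt{m-1}\,(2\pi)^{m-2}\sum_{i=0}^{m-1}\int f^ig^{m-1-i}\ \ge\ 2\pi\int f^{m-1}\ \ge\ 2\pi .$$

Fix $B$ so large that also $|b|\ge1$. Then fix $t_0\ge1$ so large that the $O(\|d\|/t)$-terms have total norm at most $\|d\|/2$ in $L_2(t_0,\infty)$. For $\lambda\ge t_0$ we obtain

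$$\|d^{ft}\|_{L_2(t_0,\lambda)}\le\|E_fS_\lambda-E_gS_\lambda\|+\|d\| .$$

Parseval's identity gives $\|d^{ft}\|_{L_2(0,\infty)}=\sqrt\pi\,\|d\|$. Consequently,

$$(\sqrt\pi-1)\|d\|\le\|E_fS_\lambda-E_gS_\lambda\|+\sqrt{t_0}\,\sup_{0\le t\le t_0}|d^{ft}(t)|+\text{const.}\,\lambda^{-\beta}.$$

This is (4) with $\mathcal H=\{e^{itx}:0\le t\le t_0\}$.

(b) For fixed $(\bar x,R)$, regard $F$ as a function $G$ of $\omega$. With $0/0=0$,

$$\Lambda_m(t)=\sqrt m\int_0^1\!\!\int_0^{\sqrt m}\frac{\big|\int e^{itR\omega_1}G\,d\omega\big|^2}{\int G\,d\omega}\,R^{m-2}\,dR\,d\bar x .$$

The derivatives of $G$ of each order are bounded uniformly in $(\bar x,R)$, and $G\ge0$. For a large integer $N'$, Sobolev's embedding theorem on $\Omega$ gives

$$\|G\|_{C^N}^2\le\text{const.}\int G\,(1-\Delta_\Omega)^{N'}G\,d\omega\le\text{const.}\int G\,d\omega ,$$

where $\Delta_\Omega$ is the Laplace–Beltrami operator. The coordinate $\omega_1$ equals $\sqrt{1-1/m}\;\omega\cdot\omega_0$ for a suitable $\omega_0\in\Omega$. So by (12) the quotient is at most $\text{const.}\,(tR)^{2-m}$, which proves the claim. ■

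**Proof of Lemma 1:** We first show that $p(x')=p(x(a^0,0))$ forces $x'\in\mathbb R^m$ to be a permutation of $x(a^0,0)$. Let $Q$ and $\tilde Q$ be the monic polynomials whose zeros are the coordinates of $x(a^0,0)$ and of $x'$. By Newton's identities, $\deg(Q-\tilde Q)<m-k$. So $\tilde Q^{(m-k)}=Q^{(m-k)}$ has a zero of order $l-(m-k)=r-1\ge2$ at $c^0$, the last coordinate of $a^0$.

If a polynomial has only real zeros, Rolle's theorem shows that every multiple zero of its derivative is a zero of the polynomial itself. Applying this $m-k$ times, we find that $\tilde Q$ vanishes to order $l$ at $c^0$. So does $Q-\tilde Q$, whose degree is less than $l$. Hence $\tilde Q=Q$.

Define $\Psi:\mathbb R^k\to\mathbb R^k$ by

$$\Psi_\nu(a,b_2,\dots,b_{r-1})=\sum_{j=1}^sx_j^\nu+lc^\nu+\sum_{j=2}^{\min\{\nu,r-1\}}\binom\nu jc^{\nu-j}b_j,\qquad\nu=1,\dots,k .$$

The binomial formula gives

$$p(x(a,e))=\Psi\Big(a,\sum_je_j^2,\dots,\sum_je_j^{r-1}\Big)+O(|e|^r).\tag{14}$$

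Suppose that $\sum_\nu\alpha_\nu\Psi_\nu$ has zero gradient at $(a^0,0)$. Then the derivative of $\sum_\nu\alpha_\nu z^\nu$ vanishes at $x^0_1,\dots,x^0_s$, and to order $r-1$ at $c^0$. These are $k$ zeros of a polynomial of degree less than $k$, so all $\alpha_\nu$ vanish. Thus $\Psi$ has a smooth local inverse. Let $Z$ and $V$ be its components corresponding to $x_1$ and $b_2$, extended continuously from a small closed ball.

Take for $U$ a product of small balls around $a^0$ and $0$. Then (i) follows from (14) and $r\ge3$, and the $m!/l!$ images of $x(U)$ are disjoint. Since $p$ is proper, it maps the complement of their union onto a closed set. By the first part of the proof, this set does not contain $p(x(a^0,0))$. Any continuous $w\ge0$ which equals $1$ near that point and has sufficiently small support satisfies (ii) and (iii). ■

**Proof of Proposition 2:** (a) By Lemma 1, the event $\{w_\nu(Y)\ne0,\ V_\nu(Y)\le\delta^2\}$ has probability $O(\delta^{l-1})$, uniformly on $\mathcal F$. Since $\|K_\lambda\|^2=\lambda/\pi$, we get $E_f\|S_\lambda\|^2=O(\lambda\delta^{1-l})$. This is (3).

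Let $d=f-g\ne0$ and $\psi=K_\lambda*d$. Then $\|\psi\|\le\|d\|$, $\|\psi'\|\le\lambda\|d\|$ and $\|d-\psi\|\le\text{const.}\,\lambda^{-\beta}$. By Lemma 1(ii) and the substitution $e=\delta u$,

$$\langle E_fS_\lambda-E_gS_\lambda,d\rangle=\frac{\sqrt l\,m!}{l!}\sum_\nu\iint\tilde w_\nu(a,\delta u)\,1\{V_\nu\le\delta^2\}\,\psi(Z_\nu)\,\big(f^{\otimes m}-g^{\otimes m}\big)\big(x(a,\delta u)\big)\,da\,du .$$

Here $a$ ranges over a fixed bounded set and $|u|\le\sqrt2$. We insert

$$f^{\otimes m}-g^{\otimes m}=\sum_{j=1}^mg^{\otimes(j-1)}\otimes d\otimes f^{\otimes(m-j)} .$$

For fixed $u$, each summand has $L_2(da)$-norm $O(\|d\|)$. We make three changes and bound their effect by the Cauchy–Schwarz inequality.

First, replace $\psi(Z_\nu)$ by $\psi(x_1)$. The difference is at most $\int_{|z|\le\text{const.}\,\delta^r}|\psi'(x_1+z)|\,dz$, whose $L_2$-norm is at most $\text{const.}\,\varepsilon_0\|d\|$. The error is at most $\text{const.}\,\varepsilon_0\|d\|^2$, with a constant that does not depend on $\varepsilon_0$.

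Second, replace the indicator by $1\{|u|\le1\}$. The two differ only if $\big||u|-1\big|=O(\delta)$, so the error is $O(\delta)\|d\|^2$.

Third, in a term containing $d(c+\delta u_j)$, use $c+\delta u_j$ as the integration variable in place of $c$. Then, in all terms, put $\delta=0$ in the arguments of $\tilde w_\nu$, $f$ and $g$. By equicontinuity, the error is $o(1)\|d\|^2$ as $\delta\to0$, uniformly on $\mathcal F$.

After integration over $u$, the remaining weight is $W(a)=c_1\sum_\nu\tilde w_\nu(a,0)$, with a constant $c_1>0$. The term with $j=1$ has become $\int W_f\,\psi\,d$, where

$$W_f(x_1)=\int W(a)f(x_2)\cdots f(x_s)f(c)^l\,dx_2\cdots dx_s\,dc .$$

The function $W_f$ is bounded, and $W_f\ge c_1/2$ on $[0,1]$ by (9). So this term is at least $(c_1/2)\|d\|^2-\text{const.}\,\lambda^{-\beta}\|d\|$.

Each term with $j\ge2$ has the form $\|d\|\int d(z)H(z)\,dz$. Here $H$ is obtained by integrating $W(a)\psi(x_1)/\|d\|$, times a product of values of $f$ and $g$, over all but one of the coordinates of $a$. The free coordinate is not $x_1$, and $\|\psi\|\le\|d\|$. So these functions $H$ are uniformly bounded and equicontinuous as $f$, $g$ and $\lambda$ vary. By the Arzelà–Ascoli theorem they form a relatively compact set $\mathcal H$.

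Choose $\varepsilon_0$ small and then $\lambda_0$ large, so that the three errors total at most $(c_1/4)\|d\|^2$. Dividing by $\|d\|$ gives (4).

(b) *The case $k\le m-2$.* We integrate by parts along the level sets of $p$, and then bound the volume of the set where this gains nothing.

*Step 1: a vector field.* We work on the part of $(0,1)^m$ where $x_2,\dots,x_m$ are distinct. All indices $i,j$ and index sets $A,B$ below are taken from $\{2,\dots,m\}$. Define

$$\tau_i=\Big(\sum_{j\ne i}(x_i-x_j)^{-2}\Big)^{-1/2},\qquad\Delta(A)=\prod_{i\in A}\tau_i\prod_{i,j\in A,\ i<j}|x_i-x_j|,$$

$$\Delta_\nu=\Big(\sum_{|A|=\nu}\Delta(A)^2\Big)^{1/2},\qquad\rho=\Delta_k/\Delta_{k-1}.$$

Up to constant factors, $\tau_i$ is the distance from $x_i$ to its nearest neighbour among $x_2,\dots,x_m$.

Consider iterated derivatives formed from $\partial_1$ and the operators $\tau_i\partial_i$. Let $\mathcal B$ be the algebra of bounded smooth functions for which each such derivative is bounded. Call a positive function $b$ *tame* if each such derivative of $b$ is $O(b)$.

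Tameness up to a given order is preserved under sums, products and real powers. The first derivatives of $|x_i-x_j|$ are $0$, $\pm\tau_i$ or $\pm\tau_j$, and $\tau_i,\tau_j\le|x_i-x_j|$. By induction on the order, all $|x_i-x_j|$ and $\tau_i$ are tame. Hence so are $\Delta(A)$, $\Delta_\nu$ and $\rho$. It follows that $\mathcal B$ contains all polynomials and the functions $\tau_i$, $\partial_i\tau_i$, $\rho$ and $\Delta(A)/\Delta_{|A|}$. It also contains $\chi(t\rho)$, with bounds that do not depend on $t$.

With the Lagrange polynomials $P_{A,i}(z)=\prod_{j\in A\setminus\{i\}}(z-x_j)/(x_i-x_j)$, put

$$\mathcal V=\partial_1-\sum_{|A|=k}\frac{\Delta(A)^2}{\Delta_k^2}\sum_{i\in A}P_{A,i}(x_1)\,\partial_i .$$

Interpolation at $k$ nodes reproduces polynomials of degree less than $k$. Therefore $\mathcal Vp=0$, while $\mathcal Vx_1=1$. Moreover,

$$\frac{\Delta(A)^2}{\Delta_k^2}P_{A,i}(x_1)=\pm\frac{\tau_i}{\rho}\cdot\frac{\Delta(A)}{\Delta_k}\cdot\frac{\Delta(A\setminus\{i\})}{\Delta_{k-1}}\prod_{j\in A\setminus\{i\}}(x_1-x_j),$$

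with a locally constant sign. So $\mathcal V=\partial_1+\rho^{-1}\sum_ib_i\tau_i\partial_i$ with $b_i\in\mathcal B$.

*Step 2: partial integration.* Let $\mathcal Lu=\partial_1u+\sum_i\partial_i(\rho^{-1}b_i\tau_iu)$. By induction, $\mathcal L^N\{\chi(t\rho)F\}$ is a finite sum of terms $\rho^{-N}b\tilde F$. Here $\tilde F$ is a partial derivative of $F$, and $b\in\mathcal B$ has bounds independent of $t$ and vanishes for $\rho<1/t$. For every smooth $G$ on $\mathbb R^k$,

$$\int e^{itx_1}G(p(x))\,\chi(t\rho)F\,dx=(i/t)^N\int e^{itx_1}G(p(x))\,\mathcal L^N\{\chi(t\rho)F\}\,dx .$$

No boundary terms occur. Indeed, all $\tilde F$ vanish on the boundary of the cube, and the factor $\tau_i$ vanishes when $x_i$ meets another of $x_2,\dots,x_m$.

Now $\Lambda_m(t)^{1/2}$ is the supremum of $|E_0e^{itX_1}G(Y)|$ over smooth $G$ with $E_0|G(Y)|^2\le1$. Split $F=\chi(t\rho)F+\{1-\chi(t\rho)\}F$. The Cauchy–Schwarz inequality and (11) with $\kappa=1/2$ yield

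$$\Lambda_m(t)\le\text{const.}\int_{[0,1]^m}\min\{1,(t\rho)^{-2N}\}\,dx .$$

Take $2N>\gamma$ and sum over dyadic values of $t\rho$. It then suffices to prove, for $0<\varepsilon\le1$,

$$\operatorname{vol}\{\rho\le\varepsilon\}\le\begin{cases}\text{const.}\,\varepsilon^{(m-2)/k},&m\ge k+3,\\ \text{const.}\,\varepsilon\,(1+|\ln\varepsilon|)^{k-1},&m=k+2.\end{cases}\tag{15}$$

*Step 3: the volume bound.* Suppose $\rho\le\varepsilon$. As in the choice of Fekete points, let $B$ maximise $\Delta(B)$ among sets of size $k-1$. Put

$$q(z)=\prod_{j\in B}|z-x_j|,\qquad\phi(z)=\min\Big\{\min_{j\in B}|z-x_j|,\ \varepsilon/q(z)\Big\},\qquad\Phi=\int_{\mathbb R}\phi(z)\,dz .$$

For $i\notin B$ we have $\tau_iq(x_i)=\Delta(B\cup\{i\})/\Delta(B)\le\text{const.}\,\varepsilon$. So each of the $m-k$ points $x_i$, $i\notin B$, lies within $\text{const.}\,\phi(x_i)$ of its nearest neighbour. Also, $|z'-z|\le\phi(z)/2$ implies $\phi(z')\ge\text{const.}\,\phi(z)$, and hence $\sup\phi\le\text{const.}\,\Phi^{1/2}$.

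Fix $B$, the points $x_B=(x_j)_{j\in B}$, and the directed graph which joins each $i\notin B$ to its nearest neighbour. Outside a null set, all cycles of this graph have length two. Integrate out the variables that do not lie on a cycle, starting from the leaves. Each contributes a factor $\text{const.}\sup\phi$. Each cycle then contributes $\text{const.}\,\Phi$. Summing over the finitely many sets $B$ and graphs, we find

$$\operatorname{vol}\{\rho\le\varepsilon\}\le\text{const.}\int_{[0,1]^{k-1}}\Phi^\alpha\,dx_B,\qquad\alpha=(m-k)/2\ge1 .$$

If $x_i$ is the point of $x_B$ nearest to $z$, and $u=|z-x_i|$, then $|z-x_j|\ge\max\{u,|x_j-x_i|\}/2$ for all $j\in B$. By Minkowski's inequality, the $L_\alpha$-norm of $\Phi$ is therefore at most $\text{const.}\int_0^\infty J(u)\,du$. Here $J(u)$ is the norm in $L_\alpha([0,1]^{k-2})$ of

$$(v_1,\dots,v_{k-2})\mapsto\min\Big\{u,\ \frac{\varepsilon}{u\prod_\nu\max\{u,v_\nu\}}\Big\}.$$

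Let $\alpha>1$ and $\vartheta\in(1/\alpha,1]$. Bounding the minimum by the geometric mean with weights $1-\vartheta$ and $\vartheta$ gives

$$J(u)\le\text{const.}\,u^{1+(k-2)/\alpha}\,(\varepsilon/u^k)^\vartheta .$$

For $u\ge\varepsilon^{1/k}$ take $\vartheta=1$; the power of $u$ is then below $-1$, because $k\ge3$ and $\alpha>1$. For $u<\varepsilon^{1/k}$ take $\vartheta$ close to $1/\alpha$; the power is then close to $1-2/\alpha>-1$. Thus $\int J\le\text{const.}\,\varepsilon^{[2+(k-2)/\alpha]/k}$. The $\alpha$th power of this bound is $\text{const.}\,\varepsilon^{(m-2)/k}$.

Let $\alpha=1$. Use $J(u)\le u$ for $u\le\sqrt\varepsilon$, then $J(u)\le\varepsilon u^{-1}(1+|\ln u|)^{k-2}$ for $\sqrt\varepsilon<u\le1$, and $J(u)\le\varepsilon u^{1-k}$ for $u>1$. This completes the proof of (15).

*The case $k=m-1$.* Now the level sets of $p$ are curves. All those that meet $[0,1]^m$ lie in the ball $|x|\le\sqrt m$, since $p$ determines $|x|$. We work in this ball with $x_1<\dots<x_m$. Let $Q(z)=\prod_j(z-x_j)$. Let $v_1\le v_2$ be the two smallest of the $m-1$ values of $|Q|$ at the zeros of $Q'$. Put $\mu(v)=\min\{1,1/(tv)\}$.

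*Step 1: a volume bound.* Let $u_j=x_{j+1}-x_j$. Evaluating $Q$ at the midpoint of the $j$th gap shows that the critical value in this gap has modulus at least $(u_j/2)^2\prod_{\nu\ne j}(u_\nu+u_j/2)$. If $v_2\le\varepsilon$, there are hence $i\ne j$ with

$$u_i\le u_j,\qquad u_j^3\prod_{\nu\ne i,j}u_\nu\le8\varepsilon .$$

The area of this set of pairs $(u_i,u_j)$ is at most $2\varepsilon^{2/3}\prod_{\nu\ne i,j}u_\nu^{-2/3}$, which is integrable in the other gaps. So $\operatorname{vol}\{v_2\le\varepsilon\}=O(\varepsilon^{2/3})$, and

$$\int\mu(v_2)\,dx=O(t^{-2/3}).\tag{16}$$

*Step 2: coordinates on a level set.* By Newton's identities, $Q=Q_y-c$, where the polynomial $Q_y$ is determined by $y=p(x)$ and $Q_y(0)=0$. Let $c_1,\dots,c_{m-1}$ be the critical values of $Q_y$. On a level set, $c$ runs through an interval $(c_-,c_+)$ between two consecutive critical values, and $v_1=\min_\pm|c-c_\pm|$.

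The Jacobian of $x\mapsto(y,c)$ is a constant multiple of the Vandermonde determinant, whose square is $m^m\prod_j|c-c_j|$. Therefore

$$dx=\text{const.}\,W(c)\,dc\,dy,\qquad W(c)=\prod_j|c-c_j|^{-1/2}.$$

By exchangeability, $E_0[e^{itX_1}\mid Y]=m^{-1}\sum_j\int e^{itx_j}FW\,dc\,\big/\!\int FW\,dc$. In view of (16), it suffices to show, for each $j$ and uniformly in $y$, that

$$\Big|\int e^{itx_j}FW\,dc\Big|^2\le\text{const.}\int FW\,dc\,\int\mu(v_2)W\,dc .\tag{17}$$

*Step 3: partial integration.* Let $\zeta$ be the zero of $Q'$ between $x_i$ and its nearest neighbour. Then $|\zeta-x_\nu|\le2|x_i-x_\nu|$ for $\nu\ne i$, so $v_1\le|Q(\zeta)|\le\text{const.}\,|Q'(x_i)|$. Hence $dx_i/dc=1/Q'(x_i)=O(1/v_1)$ for every $i$. Also $W'/W=O(1/v_1)$.

Split the integral using $\chi(tv_1)$. In the part containing this factor, integrate by parts once, with $e^{itx_j}=(it)^{-1}Q'(x_j)\,\frac{d}{dc}e^{itx_j}$. Since $Q'$ and $Q''$ are bounded at the points $x_j$, (11) gives

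$$\Big|\int e^{itx_j}FW\,dc\Big|\le\text{const.}\int F^{1-\kappa}\mu(v_1)W\,dc,\qquad\kappa=\frac1{m+2}.\tag{18}$$

*Step 4: the ends of the interval.* Let $h_\pm$ be the distance from $c_\pm$ to the other $m-2$ critical values. Put $I_\pm=\{c\in(c_-,c_+):|c-c_\pm|\le h_\pm/2\}$. Outside $I_+\cup I_-$ we have $v_2\le3v_1$. By the Cauchy–Schwarz inequality, the square of this part of the right side of (18) obeys the bound in (17).

It remains to treat $I_+$, as $I_-$ is analogous. We may assume $h=h_+>0$. Put $\Pi=\int_{I_+}W\,dc$ and $F_*=\sup_{I_+}F$. Substitute $c=c_+-hz^2/2$ with $0<z\le1$. On $I_+$, all factors of $W$ except $|c-c_+|^{-1/2}$ vary by bounded ratios. So $W\,dc$ lies between two constant multiples of $\Pi\,dz$, and

$$\int_{I_+}F^{1-\kappa}\mu(v_1)W\,dc\le\text{const.}\,\Pi F_*^{1-\kappa}\int_0^1\mu(hz^2/2)\,dz\le\text{const.}\,\Pi F_*^{1-\kappa}\mu(h)^{1/2}.\tag{19}$$

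By Chebyshev's theorem, a monic polynomial of degree $m$ oscillates by at least $\text{const.}\,u^m$ on an interval of length $u$. Since $Q_y$ is monotone on the range of each $x_i$, we get $|x_i(c)-x_i(c')|\le\text{const.}\,|c-c'|^{1/m}$. Further, $h$ is bounded, and $F^\kappa$ is Lipschitz in $x$ by (11). Hence $F^\kappa\ge F_*^\kappa/2$ on a $z$-interval of length $\text{const.}\,F_*^{\kappa m}$. As $1+\kappa m=2-2\kappa$, this gives

$$\int FW\,dc\ge\text{const.}\,\Pi F_*^{2-2\kappa}.$$

Finally, $v_2\le3h/2$ on $I_+$, so $\int\mu(v_2)W\,dc\ge\text{const.}\,\Pi\mu(h)$. The product of these two lower bounds dominates the square of (19), up to a constant. This proves (17). ■
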